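\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\O}{\operatorname{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wn}[1]{\lVert #1\rVert_{w}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
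\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Stable, polynomial-time phase retrieval over $\SO(3)$ for textured molecules with an unknown rigid envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second moment of a 3D density under uniformly random rotations leaves one orthogonal matrix undetermined in every spherical-harmonic degree. Existing stability theory removes this ambiguity by placing the signal in a generic low-dimensional set. We show that the empty space around a molecule can serve instead, in infinite dimensions and in the standard basis. We assume that the molecule occupies an unknown semi-algebraic region satisfying three non-degeneracy conditions. These hold for every asymmetric polyhedron, and for almost every affine image of any semi-algebraic region. We also assume that the density has positive Sobolev regularity and a fine-scale texture, which any density on the region acquires almost surely under an arbitrarily small random perturbation. Such a molecule is determined with H\"older stability, up to rotation, reflection and sign, among all densities whose support has no larger volume and a boundary of bounded size. Linear algebra and three semidefinite programs recover it to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. For cryo-EM with centered, uniformly oriented particles and noise level $\sigma\geq1$, this takes $\sigma^4\operatorname{poly}(1/\varepsilon)$ images, and the power of $\sigma$ is optimal. The other exponents depend on the region and on the regularity and texture of the density. Lipschitz stability fails in general, and for degenerate regions uniqueness can hold without any H\"older estimate.
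\end{abstract}

\section{Introduction}

\textbf{Kam's problem.}
Expand a density $f$ on the unit ball in spherical harmonics, one sphere at a time. The coefficients of degree $\ell$ form a matrix $X_\ell$ with $2\ell+1$ rows and a column for each radius. Kam~\cite{kam} observed that the second moment of uniformly oriented cryo-electron microscopy (cryo-EM) images gives the Gram matrices $X_\ell^\top X_\ell$. It therefore gives $f$ up to the action of
\[
H=\prod_{\ell\geq0}\O(2\ell+1).
\]
Finding the missing orthogonal matrices is the generalized phase retrieval problem over $\SO(3)$. Solving it saves data: at noise level $\sigma$, the second moment can be estimated from order $\sigma^4$ images, while the third needs order $\sigma^6$.

\textbf{Generic priors.}
Amir, Bendory, Dym and Edidin~\cite{abde} proved that the square roots of the Gram matrices are bi-Lipschitz on several kinds of low-dimensional prior. Three features separate this theorem from the recovery of a molecule. The prior must be in generic position in the whole signal space, so sparsity in the voxel basis is not covered. The lower Lipschitz constant comes from compactness, so it might deteriorate arbitrarily fast with the resolution. Finally, there is no algorithm. The standard basis (in the crystallographic setting) and the size of the constants are both posed as open directions in~\cite{abde}.

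\textbf{The solvent prior.}
A molecule fills only part of its box. The part it fills is its \emph{envelope}, and the rest is solvent of constant density, which we take to be zero. This is sparsity in the standard basis, at a level proportional to the number of voxels. As a prior it is rotation invariant and infinite-dimensional. We show that it yields polynomial stability and a polynomial-time algorithm, even though the envelope is unknown.

\begin{theorem}[Main result, informal]
Let $f$ have positive Sobolev regularity, a rigid semi-algebraic envelope (Definition~\ref{def:rigid}) and a texture (Definition~\ref{def:texture}). Then, up to rotation, reflection and sign:
\begin{enumerate}
\item[(i)] the second moment determines $f$ with H\"older stability among all densities whose support has no larger volume and a boundary of bounded size;
\item[(ii)] $f$ can be computed from its second moment to accuracy $\varepsilon$ in time $\operatorname{poly}(1/\varepsilon)$;
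\item[(iii)] $\sigma^4\operatorname{poly}(1/\varepsilon)$ centered, uniformly oriented cryo-EM images with noise level $\sigma\geq1$ suffice for this computation.
\end{enumerate}
The H\"older exponent and the degrees of the polynomials depend on $f$.
\end{theorem}

Rigidity and texture are both generic (Propositions~\ref{prop:shape} and~\ref{prop:texture}). No upper bound is imposed on the fraction of the ball that the molecule fills.

The proof has three parts. First, the shells of $f$ at radii close to $r$ approximately span all functions on the cross-section of the envelope at radius $r$. The Gram matrices thus reveal the operator of multiplication by the indicator of this cross-section, conjugated by the unknown $h\in H$. Second, multiplication by a linear function commutes with all these indicators and changes the degree $\ell$ by exactly one. Our main technical result, Theorem~\ref{thm:rigidity}, is a stable converse to this statement. Both properties are linear in the operator, so the coordinate operators conjugated by $h$ can be found by convex programming. Third, the Fourier transform of $f$ is read from the exponentials of these operators.

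\paragraph{Related literature.}
The closest work is~\cite{abde}, together with the uniqueness theorem~\cite{bdes} on which it builds. Uniqueness theorems and algorithms are known for finite configurations of atoms~\cite{bkkms,es}. Other approaches add information, such as a homologous structure~\cite{bzs}, a second data set with a different viewing distribution~\cite{kmsx}, or the third moment~\cite{balanov}. Support constraints have long been used in practice, in solvent flattening~\cite{wang} and in iterative phasing from angular correlations~\cite{dzs}. In Fourier phase retrieval a support constraint gives generic uniqueness~\cite{hayes}, but the problem can be severely ill-conditioned~\cite{begm}. For general obstructions to Lipschitz stability in infinite dimensions, see~\cite{ccd,npsy}.

Several of our ideas have precedents. Recovering a space from its Laplacian and its multiplication or order structure is the theme of~\cite{arendt} and of the boundary control method~\cite{belishev}. Identifying an unknown basis from covariances over many windows is standard in blind source separation~\cite{pc}. Lemma~\ref{lem:propagation} rests on geometric optics and Egorov's theorem~\cite{zworski}, and our random model is in the spirit of smoothed analysis~\cite{st}.

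\paragraph{Organization of the paper.}
Section~\ref{sec:background} defines the class of molecules. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:cryo} treats cryo-EM, and Section~\ref{sec:outlook} discusses limitations and open questions.

\section{The second moment, envelopes and texture}\label{sec:background}

\subsection{The second moment}
Signals are real functions in $L^2(\Ball)$, where $\Ball\subset\R^3$ is the unit ball. We write $f_r(u)=f(ru)$ for $u\in S^2$, and $\widehat f(k)=\int f(z)e^{-ik\cdot z}dz$. The sphere carries the uniform probability measure, and $|E|$ is the measure of $E\subset S^2$. A function on $S^2$ is identified with the operator of multiplication by it. This applies in particular to the coordinates $x_1,x_2,x_3$.

Let $V_\ell$ be the space of spherical harmonics of degree $\ell$, let $\Pi_\ell$ be the projection onto it, and let $P_M=\sum_{\ell\leq M}\Pi_\ell$. The operator $\Lambda=(\frac14-\Delta)^{1/2}$ equals $\ell+\frac12$ on $V_\ell$. The group $H=\prod_\ell\O(V_\ell)$ commutes with $\Lambda$ and acts on signals by $(hf)_r=hf_r$. It contains the group $G$ of trivial ambiguities $f\mapsto\pm f\circ Q$, $Q\in\O(3)$. Every $h\in H$ agrees on $V_0\oplus V_1$ with exactly one element of $G$. Put
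\[
d_H(f,g)=\min_{h\in H}\norm{hf-g},\qquad d_G(f,g)=\min_{h\in G}\norm{hf-g}.
\]

The \emph{second moment} of $f$ is the sequence of operators $\Gamma_\ell(f)$ on $L^2([0,1],4\pi r^2dr)$ with kernels $\ip{\Pi_\ell f_r,\Pi_\ell f_{r'}}$. We compare second moments by
\[
d_\Gamma(f,g)^2=\sum_\ell\Big\lVert\sqrt{\Gamma_\ell(f)}-\sqrt{\Gamma_\ell(g)}\Big\rVert_{\rm HS}^2 .
\]
Since $\Gamma_\ell$ has rank at most $2\ell+1$, the matrix inequality of~\cite[Theorem~3]{derksen} applies in each degree and gives
\begin{equation}\label{eq:derksen}
d_H\leq d_\Gamma\leq\sqrt2\,d_H .
\end{equation}

\subsection{Rigid envelopes}
An \emph{envelope} is a non-empty open semi-algebraic set $\Omega\subset\Ball$. It need not be connected or contain the origin. We write $\chi_r(u)=1_\Omega(ru)$. The \emph{shadow} of $\Omega$ is $U=\{u\in S^2: ru\in\Omega\text{ for some }r>0\}$.

\begin{definition}[Rigidity]\label{def:rigid}
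An envelope $\Omega$ is \emph{rigid} if the following hold.
\begin{enumerate}
\item[(R1)] No $Q\neq1$ in $\O(3)$ preserves $\Omega$ up to a null set.
\item[(R2)] $\partial\Omega$ contains no open piece of a sphere centered at the origin.
\item[(R3)] There is no analytic unit-speed arc $c(\theta)$ in $U$ for which, with $n=c\times c'$, the planar sections $\{(a,b)\in\R^2:a\,c(\theta)+b\,n(\theta)\in\Omega\}$ are all equal up to null sets.
\end{enumerate}
\end{definition}

Condition (R3) excludes, for example, an envelope that agrees with a solid of revolution on a whole wedge of planes through its axis. All three conditions are invariant under dilation, so they make sense for any bounded set.

\begin{proposition}\label{prop:shape}
Every bounded open polyhedron satisfying (R1) is rigid. If $\Omega_0$ is any non-empty bounded open semi-algebraic set, then the image of $\Omega_0$ under almost every affine map of $\R^3$ is rigid.
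\end{proposition}

\subsection{Textured densities}
For an interval $I$ and $\psi\in L^2(S^2)$, let $T_I\psi\in L^2(I,4\pi r^2dr)$ be the function $r\mapsto\ip{f_r,\psi}$. The next condition says that a smooth function which is nearly orthogonal to the shells near radius $r$ nearly vanishes on the cross-section at that radius.

\begin{definition}[Texture]\label{def:texture}
A signal $f$ vanishing outside $\Omega$ is \emph{textured} if there are integers $s\geq3$, $m\geq1$ and a number $\eta_0>0$ such that
\begin{equation}\label{eq:texture}
|\psi(u)|\leq\eta\,\norm{\Lambda^s\psi}+\eta^{-m}\norm{T_{[r,r+\eta]}\psi}
\end{equation}
for all real $\psi$ in the domain of $\Lambda^s$, whenever $0<\eta\leq\eta_0$, $r\geq\eta$ and the open ball $B(ru,2\eta)$ lies in $\Omega$.
\end{definition}

Letting $\eta\to0$ shows that a harmonic orthogonal to all shells vanishes on $U$, and is therefore zero. So each matrix $X_\ell$ of a textured signal has \emph{full rank} $2\ell+1$.

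Fix a smooth function $b\geq0$, $b\neq0$, supported in the open unit cube. For a dyadic cube $W$ of side $t_W$, let $b_W$ be $b$ translated and dilated to $W$, with the same height.

\begin{proposition}\label{prop:texture}
Let $f_0\in L^2(\Omega)$ be arbitrary, let $a_0,\alpha>0$, and let $\xi_W$ be independent and uniform on $[0,1]$. Then
\begin{equation}\label{eq:model}
f=f_0+a_0\sum_{W\subset\Omega}t_W^\alpha\,\xi_W\,b_W
\end{equation}
is almost surely textured, with exponents $s,m$ that depend only on $\alpha$.
\end{proposition}

The perturbation in~\eqref{eq:model} is non-negative, and its $C^k$ norm is $O(a_0)$ for every $k<\alpha$.

\section{Main results}\label{sec:results}

\subsection{Problem formulation}
\begin{definition}
A \emph{regular molecule} is a textured signal with a rigid envelope that belongs to the Sobolev space $W^{\beta,2}(\R^3)$ for some $0<\beta\leq1$.
\end{definition}

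Taking $\beta<\frac12$ allows the density to jump at the boundary. Let $\vol_\eta(g)$ be the volume of the $\eta$-neighborhood of $\supp g$. It is a rotation-invariant version of the number of non-zero voxels at resolution $\eta$. The \emph{solvent prior} is
\[
\M(v,a)=\{g\in L^2(\Ball):\ \vol_\eta(g)\leq v+a\eta\ \text{ for all }0<\eta\leq1\}.
\]
Here $v$ bounds the volume of the support and $a$ plays the role of its surface area. The shape of the support and the values of $g$ are otherwise free. For large $a$, the set $\M(\vol\Omega,a)$ contains all of $L^2(\Omega)$. We want to bound $d_G(f,g)$ in terms of $d_\Gamma(f,g)$, for a regular molecule $f$ and an arbitrary $g$ in this set.

\subsection{Uniqueness versus stability}
Two examples, verified in Section~\ref{sec:examples}, show what can be expected. In both, $a$ is large enough that $L^2(\Omega)\subset\M(\vol\Omega,a)$.

\begin{example}[Uniqueness without a H\"older estimate]\label{ex:log}
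Let $\Omega$ be the union of the ball $B(0,\frac14)$ and a rigid polyhedron $\Omega'\subset B((0,0,\frac34),\frac18)$. This envelope violates (R2). Let $f\in W^{\beta,2}$ be textured on $\Omega$. Then the second moment determines $f$ up to $G$ in $\M(\vol\Omega,a)$. Nevertheless, there are $g_\ell\in L^2(\Omega)$ with
\[
d_\Gamma(f,g_\ell)\leq C2^{-\ell}\quad\text{and}\quad d_G(f,g_\ell)\geq\ell^{-N}\qquad\text{for large }\ell .
\]
\end{example}

\begin{example}[No Lipschitz estimate]\label{ex:lip}
If a regular molecule $f$ lies in $W^{3,2}(\R^3)$, then there are $g_t\in L^2(\Omega)$ with $d_\Gamma(f,g_t)=o(t)$ and $d_G(f,g_t)\geq ct$ as $t\to0^+$.
\end{example}

\subsection{Main result}
\begin{theorem}[Stability]\label{thm:stability}
Let $f$ be a regular molecule with envelope $\Omega$. There are $C,N,\kappa>0$ such that, for all $g\in L^2(\Ball)$ and $0<\eta\leq1$,
\[
d_\Gamma(f,g)\leq\eta^N\quad\Longrightarrow\quad d_G(f,g)\leq C\big(\eta+(\vol_\eta(g)-\vol\Omega)_+\big)^\kappa .
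\]
In particular, every $g\in\M(\vol\Omega,a)$ with $d_\Gamma(f,g)\leq1$ satisfies
\[
d_G(f,g)\leq C(1+a)^\kappa\,d_\Gamma(f,g)^{\kappa/N}.
\]
\end{theorem}

Since $\vol_\eta(f)\leq\vol\Omega+C\eta$, any density that fits the data and is at least as sparse as $f$ at resolution $\eta$ is within $O(\eta^\kappa)$ of the molecule. Minimizing $\vol_\eta$ therefore requires no knowledge of $\vol\Omega$.

\subsection{The algorithm}
Minimizing the support is a combinatorial problem, but it can be avoided. Call an operator $A$ on $L^2(S^2)$ \emph{tridiagonal} if $\Pi_\ell A\Pi_{\ell'}=0$ unless $|\ell-\ell'|=1$. Multiplication by a linear function is tridiagonal, and conjugation by $H$ preserves tridiagonality.

The input consists of positive semidefinite $R\times R$ matrices $\widetilde\Gamma_0,\dots,\widetilde\Gamma_L$. We view them as operators on the radial functions that are constant on each of $R$ shells of equal width, and put $\widetilde\Gamma_\ell=0$ for $\ell>L$. The input has \emph{accuracy} $\delta$ if $\sum_\ell\norm{\widetilde\Gamma_\ell^{1/2}-\Gamma_\ell(f)^{1/2}}_{\rm HS}^2\leq\delta^2$. The parameters are a frequency cutoff $K$ and a scale $\eta$ with $1/\eta$ an integer. Set $q=(s+2)m+1$ and $M=\lfloor\eta^{-1/(4s)}\rfloor$.

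\begin{enumerate}
\item \emph{Factor.} Keep the $2\ell+1$ largest eigenvalues of each $\widetilde\Gamma_\ell$. Let $F$ be any signal with the resulting second moment.
\item \emph{Find the cross-sections.} For $I_i=[i\eta,(i+1)\eta]$, $0\leq i<1/\eta$, compute
\[
S_i=4\pi\int_{I_i}F_r\otimes F_r\,r^2dr,\qquad B_i=1-\big(1+\eta^{2s+2}\Lambda^{2s}+\eta^{-2q}S_i\big)^{-1}.
\]
\item \emph{Find the coordinates.} For $j=1,2,3$, let $A_j$ minimize, to within $\eta$,
\[
\sum_i\Big(\int_{I_i}r^2dr\Big)\,\norm{P_M[A,B_i]P_M}
\]
over real symmetric tridiagonal $A$ on $V_0\oplus\dots\oplus V_{M+1}$ with $\norm A\leq1$ and $A1=x_j$. Extend $A_j$ by zero. The norms are operator norms, so this is a semidefinite program.
\item \emph{Read off the Fourier transform.} With $k\cdot A=\sum_jk_jA_j$, put
\[
\Phi(k)=4\pi\int_0^1\ip{e^{-irk\cdot A}F_r,1}\,r^2dr .
\]
Return $f^\sharp(z)=(2\pi)^{-3}\sum_{k\in\Z^3,\,|k|\leq K}\Phi(k)e^{ik\cdot z}$, $z\in\Ball$.
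\end{enumerate}

\begin{theorem}[Recovery]\label{thm:algorithm}
Let $f$ be a regular molecule, and fix a sufficiently large $p$. For all sufficiently small $\varepsilon$, the algorithm with $\eta=1/\lceil\varepsilon^{-p}\rceil$, $K=\varepsilon^{-2/\beta}$ and any input of accuracy $\eta^{q+1}$ returns $f^\sharp$ with $d_G(f,f^\sharp)\leq\varepsilon$. The number of arithmetic operations is polynomial in $L$, $R$ and $1/\varepsilon$. There are inputs of this accuracy with $L$ and $R$ polynomial in $1/\varepsilon$.
\end{theorem}

The algorithm uses nothing about the molecule or its envelope except the exponents $s,m,\beta,p$.

\section{Proofs}\label{sec:proofs}

The positive constants $C,c,N,\kappa$ may change from line to line. They may depend on $\Omega$, on $f$ and on the fixed semi-algebraic functions under discussion. They never depend on $A,h,g$ or on the parameters $t,\lambda,\eta,M$. We complexify $L^2(S^2)$ when convenient.

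\subsection{Preliminaries}
\paragraph{A weak norm.}
Write $|Q|$ for the angle of a rotation $Q$. For a function $a$ and an operator $T$, define
\[
\norm a_\B=\norm a_\infty+\sup_{1\neq Q\in\SO(3)}\frac{\norm{a\circ Q-a}_{L^1}}{|Q|},\qquad
\wn T=\sup_{\norm a_\B,\norm b_\B\leq1}|\ip{Ta,b}| .
\]
Then $\norm{ab}_\B\leq\norm a_\B\norm b_\B$, and hence $\wn{aTb}\leq\norm a_\B\wn T\norm b_\B$. For $M\geq1$,
\begin{equation}\label{eq:jackson}
\norm{P_Ma}_\B\leq(2M+1)\norm a,\qquad\norm{a-P_Ma}\leq CM^{-1/2}\norm a_\B .
\end{equation}
The first bound holds because $\norm{P_Ma}_\infty\leq(M+1)\norm a$ and a generator of rotations has norm $\ell$ on $V_\ell$. For the second, average over all rotations by $\theta=\pi/M$. The average acts on $V_\ell$ as the scalar $\sin((\ell+\frac12)\theta)/((2\ell+1)\sin\frac\theta2)$, which has modulus at most $\frac12$ for $\ell>M$. It moves $a$ by at most $\sqrt{2\theta}\norm a_\B$ in $L^2$, and the bound follows. By~\eqref{eq:jackson},
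\begin{equation}\label{eq:weak}
|\ip{Ta,b}|\leq9M^2\wn T\norm a\norm b+\norm T\big(\norm{a-P_Ma}\norm b+\norm a\norm{b-P_Mb}\big).
\end{equation}

For real $\varphi$ we have $\norm{e^{i\tau\varphi}}_\B\leq1+|\tau|\norm\varphi_\B$ and $[A,e^{i\varphi}]=i\int_0^1e^{i\tau\varphi}[A,\varphi]e^{i(1-\tau)\varphi}d\tau$. So for real $\varphi,\varphi_j$ in a bounded subset of $\B$,
\begin{align}
\wn{e^{i\lambda\varphi}Ae^{-i\lambda\varphi}-A}&\leq C(1+|\lambda|)^3\wn{[A,\varphi]},\label{eq:phase}\\
\wn{[A,\Psi(\varphi_1,\dots,\varphi_n)]}&\leq C\norm\Psi_{C^7}\max_j\wn{[A,\varphi_j]}\qquad(n\leq3).\label{eq:calculus}
\end{align}
For~\eqref{eq:calculus}, cut $\Psi$ off outside a fixed ball and write it as a Fourier integral.

\paragraph{Semi-algebraic families.}
A \emph{family} is a bounded semi-algebraic function $\psi:S^2\times Y\to\R$, where $Y$ is a point or a finite product of compact intervals and circles. We write $\psi_y=\psi(\cdot,y)$. We use the following standard facts~\cite{bcr,vdd,yc}.
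\begin{enumerate}
\item[(S1)] A semi-algebraic set is null if and only if it has empty interior. Its closure is then null and, if it is bounded, its $t$-neighborhood has measure $O(t)$. A family is analytic outside a closed semi-algebraic null set $Z$.
\item[(S2)] A positive semi-algebraic function of $t$ lies between $t^N$ and $t^{-N}$ for small $t>0$. Hence, on $K_t=\{\dist(\cdot,Z)\geq t\}$, a semi-algebraic function that is continuous off $Z$ is $O(t^{-N})$. This applies to derivatives of a family, and to reciprocals of functions that do not vanish off $Z$.
\item[(S3)] On every circle in $S^2$, the functions $\psi_y$ have a uniformly bounded number of arcs of monotonicity. Hence $\sup_y\norm{\psi_y}_\B<\infty$.
\item[(S4)] For a semi-algebraic equivalence relation there is a semi-algebraic map $w$ sending each point to a representative of its class, with the same representative for the whole class.
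\end{enumerate}

\subsection{Rigidity of the coordinate operators}
Let $\T$ be the set of tridiagonal operators of norm at most $1$. The \emph{defect} of $A\in\T$ is
\[
\dft(A)=\int_0^1\wn{[A,\chi_r]}\,r^2dr .
\]
Note that $A1\in V_1$ is a linear function.

\begin{theorem}\label{thm:rigidity}
If $\Omega$ is rigid, there are $C,\kappa>0$ such that for all $A\in\T$ and $a\in\B$,
\[
\norm{A(1_Ua)-(A1)\,1_Ua}\leq C\dft(A)^\kappa\norm a_\B .
\]
\end{theorem}

Call a bounded non-negative function of $A\in\T$ \emph{controlled} if it is at most $C\dft(A)^\kappa$ for some $C,\kappa>0$. If $e'$ is controlled and
\begin{equation}\label{eq:principle}
e(A)\leq Ct^{c}+Ct^{-N}e'(A)\qquad\text{for all small }t>0,
\end{equation}
then optimizing in $t$ shows that $e$ is controlled. Call a family $\psi$ \emph{admissible} if $\int_Y\wn{[A,\psi_y]}dy$ is controlled. By definition, $r^2\chi_r(u)$ is admissible. The next two lemmas produce new admissible families from old ones.

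\begin{lemma}[Separation]\label{lem:separation}
Let $\psi^1,\dots,\psi^n$ be admissible families, and let $\omega$ be a bounded semi-algebraic function on $S^2$. Suppose that for all $u,v$ outside a semi-algebraic null set,
\[
\psi^j(u,\cdot)=\psi^j(v,\cdot)\text{ a.e., for every }j\quad\Longrightarrow\quad\omega(u)=\omega(v).
\]
Then $\omega$ is admissible.
\end{lemma}

\begin{proof}
Replacing the families by $\sum_jc_j\psi^j$, with $c\in[0,1]^n$ as extra parameters, we may assume that there is one family $\psi$. It is analytic off a closed semi-algebraic null set $Z_\psi$. Let $Z\subset S^2$ be a closed semi-algebraic null set containing the exceptional set of the hypothesis, the singularities of $\omega$, and every $u$ whose fiber in $Z_\psi$ is not null. Define $K_t$ as in (S2).

Suppose that $u,v\in K_t$ and $|\omega(u)-\omega(v)|\geq t$. There is a $y$ in the interior of $Y$ such that $\psi$ is continuous at $(u,y)$ and $(v,y)$ and takes different values there. So for some $d\in(0,1)$ the following holds: there is a ball of radius $d$ in $Y$ such that, for each $y'$ in it, the sets $\psi_{y'}(B(u,d))$ and $\psi_{y'}(B(v,d))$ lie on opposite sides of an interval of length $d$. The pairs $(u,v)$ form a compact set, so one $d$ serves for all of them. The supremum of such $d$ is semi-algebraic in $t$, so we may take $d=t^N$. By (S2) we may also assume that $\omega$ oscillates by at most $t$ on each ball $B(u,d)$, $u\in K_t$.

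Cut $S^2$ by a cubic grid into $O(d^{-2})$ cells of diameter less than $d$. Their indicators are bounded in $\B$. In each cell $E$ that meets $K_t$, choose $u_E\in E\cap K_t$ and put $n_E=\lfloor\omega(u_E)/t\rfloor$. Summing over these cells, let $\zeta=\sum1_E$ and $\widetilde\omega=\sum t\,n_E1_E$. By (S1), $1-\zeta$ and $\omega-\widetilde\omega$ have $L^2$ norm $O(t^{1/2})$. Therefore
\[
\wn{[A,\omega]-\zeta[A,\widetilde\omega]\zeta}\leq Ct^{1/2},\qquad
\zeta[A,\widetilde\omega]\zeta=t\sum_{E,E'}(n_E-n_{E'})\,1_{E'}A1_E .
\]
The terms with $n_E-n_{E'}=1$, grouped by the value of $n_E$, have orthogonal domains and orthogonal ranges. Their sum has norm at most $t$. The same holds for $n_E-n_{E'}=-1$.

If $|n_E-n_{E'}|\geq2$, then $|\omega(u_E)-\omega(u_{E'})|\geq t$. For each $y'$ in the corresponding ball, choose $\Psi$ equal to $1$ on $\psi_{y'}(E)$ and to $0$ on $\psi_{y'}(E')$, with $\norm\Psi_{C^7}\leq Cd^{-7}$. Then $1_{E'}A1_E=1_{E'}[A,\Psi(\psi_{y'})]1_E$. Apply~\eqref{eq:calculus}, average over $y'$, and sum over the pairs of cells. This gives
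\[
\wn{[A,\omega]}\leq Ct^{1/2}+Ct^{-N}\int_Y\wn{[A,\psi_y]}\,dy ,
\]
which has the form~\eqref{eq:principle}.
\end{proof}

Let $\rho(u)=\sup\{r:ru\in\Omega\}$ on $U$, and $\rho=0$ elsewhere. Since $\Omega$ is open, Lemma~\ref{lem:separation} shows that $\rho$ and $1_U$ are admissible. For a convex envelope containing the origin, the lemma gives only functions of $\rho$. To go further we must use tridiagonality.

\begin{lemma}[Propagation]\label{lem:propagation}
Let $\varphi$ and $\psi$ be admissible families, with parameters $y$ and $y'$. Suppose that $\nabla\varphi_y(u)\neq0$ for almost every $(u,y)$ with $u\in U$. Put
\[
\mu=|\nabla\varphi_y|,\qquad\nu=\nabla\varphi_y/\mu,\qquad\gamma_\theta(u)=u\cos\theta+\nu(u)\sin\theta .
\]
Then the family $1_U/(1+\mu^2)$, with parameter $y$, is admissible. So is the family $\omega_\theta=1_U\cdot(\psi_{y'}\circ\gamma_\theta)$, with parameters $y$, $y'$ and $(\cos\theta,\sin\theta)$. Both are set to zero where they are undefined.
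\end{lemma}

\begin{proof}
Let $Z_\psi$ be the singular set of $\psi$ from (S1). For almost every $y'$, its fiber has dimension at most one, and so meets all but finitely many great circles in a finite set. By Fubini's theorem, $(\gamma_\theta(u),y')\notin Z_\psi$ for almost every $(u,y,y',\theta)$ with $u\in U$. In the space of these tuples, choose a closed semi-algebraic null set $Z$ that contains all tuples with $u\in\partial U$, and such that at the tuples outside $Z$ with $u\in U$,
\[
\varphi\text{ is analytic},\qquad\mu>0,\qquad(\gamma_\theta(u),y')\notin Z_\psi .
\]
By (S2), at such tuples in $K_t$ the derivatives of $\varphi$ of order at most three are $O(t^{-N})$, while $\mu$ and $\dist((\gamma_\theta(u),y'),Z_\psi)$ are at least $2d$, where $d=t^N$.

Fix $(y,y',\theta)$ and drop $y,y'$ from the notation. A \emph{test function} is a $C^2$ function supported in $U$ and in the fiber of $K_t$. Let $\lambda\geq d^{-2}$ and $E=e^{-i\lambda\varphi}$. For expressions that are linear in a test function $a$, the symbol $\approx$ means that the difference has $L^2$ norm at most $Ct^{-N}\lambda^{-1}\norm a_{C^2}$. All estimates are uniform in $(y,y',\theta)$.

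\emph{Step 1: the frequency of $Ea$.}
Let $D=\lambda^{-1}E^*\Lambda E$. The Leibniz rule gives $D^2a\approx\mu^2a$. For $\tau>0$ and $a_\tau=(\mu^2+\tau^2)^{-1}a$,
\[
a_\tau-(D^2+\tau^2)^{-1}a=(D^2+\tau^2)^{-1}(D^2-\mu^2)a_\tau .
\]
The formula $x=\frac2\pi\int_0^\infty x^2(x^2+\tau^2)^{-1}d\tau$, valid for $x>0$, then gives
\[
(D-\mu)a=\frac2\pi\int_0^\infty\tau^2(D^2+\tau^2)^{-1}(D^2-\mu^2)a_\tau\,d\tau .
\]
Here $\norm{\tau^2(D^2+\tau^2)^{-1}}\leq1$ and $\norm{a_\tau}_{C^2}\leq Ct^{-N}(1+\tau^2)^{-1}\norm a_{C^2}$. We conclude that
\begin{equation}\label{eq:frequency}
Da\approx\mu a,\qquad(1+D^2)^{-1}a\approx(1+\mu^2)^{-1}a .
\end{equation}

\emph{Step 2: the position of the propagated wave.}
Comparing blocks shows that every bounded tridiagonal $A$ satisfies
\begin{equation}\label{eq:rotation}
e^{-i\theta\Lambda}Ae^{i\theta\Lambda}=A\cos\theta+A'\sin\theta,\qquad A'=i[A,\Lambda].
\end{equation}
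Taking $\theta=\pi/2$ gives $\norm{A'}=\norm A$. Comparing blocks also gives $[x_j,\Lambda^2]=-2ix_j'\Lambda-x_j$. On the other hand, $[x_j,\Lambda^2]=[\Delta,x_j]=2\nabla x_j\cdot\nabla-2x_j$. Hence $x_j'\Lambda=i(\nabla x_j\cdot\nabla-\frac12x_j)$, and by~\eqref{eq:frequency},
\[
E^*x_j'Ea\approx E^*x_j'ED(a/\mu)=\lambda^{-1}E^*x_j'\Lambda E(a/\mu)\approx\nu_ja .
\]
Let $\vartheta$ be either $\theta$ or $\theta'=\theta+\lambda^{-1/2}$, and let $W_\vartheta=e^{i\vartheta\Lambda}E$, which is unitary. By~\eqref{eq:rotation}, the operators $z_j=W_\vartheta^*x_jW_\vartheta$ satisfy $z_ja\approx(\gamma_\vartheta)_ja$. For $k\in\R^3$,
\[
e^{ik\cdot z}a-e^{ik\cdot\gamma_\vartheta}a=i\int_0^1e^{i(1-\tau)k\cdot z}\,k\cdot(z-\gamma_\vartheta)\,e^{i\tau k\cdot\gamma_\vartheta}a\,d\tau ,
\]
and this has norm at most $Ct^{-N}\lambda^{-1}(1+|k|)^3\norm a_{C^2}$. By Fourier inversion,
\[
\Psi\,W_\vartheta a\approx W_\vartheta\big((\Psi\circ\gamma_\vartheta)\,a\big)\qquad\text{whenever }\norm\Psi_{C^7(S^2)}=O(t^{-N}).
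\]
Let $\zeta$ be a smooth cutoff that vanishes within distance $d/2$ of $Z_\psi$ and equals $1$ at distance $d$ or more. Then $\zeta\circ\gamma_\vartheta=1$ on $\supp a$. Taking $\Psi=\zeta\psi$ and $\Psi=1-\zeta$, and using that $\psi$ is bounded, we obtain
\begin{equation}\label{eq:egorov}
\psi\,W_\vartheta a\approx W_\vartheta(\omega_\vartheta a).
\end{equation}

\emph{Step 3: commutators on test functions.}
Let $a,b$ be test functions of $C^2$ norm at most $1$, and put $e=\wn{[A,\varphi]}+\wn{[A,\psi]}$. Let $A_\vartheta=W_\vartheta^*AW_\vartheta$ and $A_0=E^*AE$. By~\eqref{eq:phase}, $\wn{A_0-A}\leq C\lambda^3e$.

The parts of $A$ that raise and lower the degree are $\frac12(A\pm iA')$, and each has norm at most $1$. The values of $(1+\Lambda^2/\lambda^2)^{-1}$ in consecutive degrees differ by $O(1/\lambda)$. Thus $\norm{[A_0,(1+D^2)^{-1}]}\leq C/\lambda$, and~\eqref{eq:frequency} gives
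\begin{equation}\label{eq:speed}
|\ip{[A,(1+\mu^2)^{-1}]a,b}|\leq Ct^{-N}(\lambda^{-1}+\lambda^3e).
\end{equation}

Next, $\norm{(1-P_M)W_\vartheta a}=\norm{(1-P_M)Ea}\leq C\lambda M^{-1/2}$, and likewise for $b$. By~\eqref{eq:egorov}, and by~\eqref{eq:weak} with $M=\lceil\lambda^4\rceil$,
\begin{equation}\label{eq:moved}
|\ip{[A_\vartheta,\omega_\vartheta]a,b}|\leq|\ip{[A,\psi]W_\vartheta a,W_\vartheta b}|+Ct^{-N}\lambda^{-1}\leq Ct^{-N}(\lambda^{-1}+\lambda^8e).
\end{equation}
By~\eqref{eq:rotation},
\[
A_0\sin(\theta'-\theta)=A_\theta\sin\theta'-A_{\theta'}\sin\theta .
\]
Take the commutator of this identity with $\omega_\theta$ and then with $\omega_{\theta'}$. These two operations commute, and multiplication by $\omega_\vartheta$ preserves test functions, at a cost $O(t^{-N})$ in $C^2$. So~\eqref{eq:moved} bounds both terms on the right. Divide by $\sin(\theta'-\theta)\geq c\lambda^{-1/2}$ and replace $A_0$ by $A$. Finally, replace $\omega_{\theta'}$ by $\omega_\theta$, from which it differs by $O(t^{-N}\lambda^{-1/2})$ on the supports of $a$ and $b$. The result is
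\begin{equation}\label{eq:double}
|\ip{[[A,\omega_\theta],\omega_\theta]a,b}|\leq Ct^{-N}(\lambda^{-1/2}+\lambda^9e).
\end{equation}

\emph{Step 4: removing the cutoffs.}
Let $\zeta_t$ be a smooth cutoff that is supported in $K_t\cap\{u\in U\}$ and equals $1_U$ on $K_{2t}$. If $\norm a_\B\leq1$, then $\zeta_tP_{\lceil1/t\rceil}a$ is a test function of $C^2$ norm $O(t^{-N})$. Its $L^2$ distance from $1_Ua$ is at most $\norm{1_U-\zeta_t}+Ct^{1/2}$, and by (S1) the integral of this bound over the parameters is $O(t^{1/2})$. Take $\lambda$ to be a large power of $1/t$ in~\eqref{eq:speed} and~\eqref{eq:double}. By~\eqref{eq:principle}, the integrals over the parameters of
\[
\wn{1_U[A,1_U/(1+\mu^2)]1_U}\quad\text{and}\quad\wn{1_U[[A,\omega_\theta],\omega_\theta]1_U}
\]
are controlled. The outer factors $1_U$ can be dropped by (S3). Indeed, each omitted term contains $(1-1_U)A1_U$ or $1_UA(1-1_U)$, and these have weak norm at most $C\wn{[A,1_U]}$.

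It remains to pass to the single commutator. For $a,b$ in the unit ball of $\B$, the function $G_0(\tau)=\ip{e^{i\tau\omega_\theta}Ae^{-i\tau\omega_\theta}a,b}$ satisfies $|G_0|\leq1$ and $|G_0''(\tau)|\leq C(1+|\tau|)^2\wn{[[A,\omega_\theta],\omega_\theta]}$. Taylor's formula on $[0,1/t]$ bounds $G_0'(0)$, and gives
\[
\wn{[A,\omega_\theta]}\leq2t+Ct^{-3}\wn{[[A,\omega_\theta],\omega_\theta]} .
\]
Integrate over the parameters and apply~\eqref{eq:principle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
By (R2) and (S1), $\rho$ is analytic with $\nabla\rho\neq0$ on an open semi-algebraic set $U_1$ of full measure in $U$. Apply Lemma~\ref{lem:propagation} with $\varphi=\rho$ and $\psi=r^2\chi_r$. The resulting admissible family records, in polar coordinates, the planar section
\[
\Sigma(u)=\{(a,b)\in\R^2:\ a\,u+b\,\nabla\rho(u)/|\nabla\rho(u)|\in\Omega\}.
\]
Call $u,v\in U_1$ equivalent if $\rho(u)=\rho(v)$ and $\Sigma(u)=\Sigma(v)$ up to a null set. This relation is semi-algebraic by (S1). Let $w:U_1\to U_1\subset\R^3$ be given by (S4), and extend it by zero. By Lemma~\ref{lem:separation}, its three coordinates are admissible.

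The differential of $w$ has rank two almost everywhere on $U$. Otherwise, it would have constant rank at most one on an open set, and $w$ would be constant on an analytic arc $c$. Then $\rho$ would be constant on $c$, so $\nabla\rho/|\nabla\rho|=\pm c\times c'$ along $c$. The sections $\Sigma(c(\theta))$ would all agree, contrary to (R3).

Now apply Lemma~\ref{lem:propagation} with $\varphi_y=y\cdot w$, $y\in[-1,1]^3$, and $\psi=r^2\chi_r$. Discard the null set of points of $U$ where $w$ is not analytic of rank two. Suppose that both of the new families agree almost everywhere at $u\in U$ and at $v$. The first family shows that $v\in U$ and that $|\nabla\varphi_y(u)|=|\nabla\varphi_y(v)|$ for all $y$. The linear maps $y\mapsto\nabla\varphi_y(u)$ and $y\mapsto\nabla\varphi_y(v)$ are onto the tangent planes. So there is $Q\in\O(3)$ with
\[
Qu=v,\qquad Q\nabla\varphi_y(u)=\nabla\varphi_y(v)\quad\text{for all }y .
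\]
The second family shows that $1_\Omega(z)=1_\Omega(Qz)$ at $z=r\gamma_\theta(u)$, for almost every $(r,\theta,y)$. These points $z$ fill $\Ball$ and depend continuously on the parameters. Hence the semi-algebraic set on which $1_\Omega\neq1_\Omega\circ Q$ has empty interior. By (R1), $Q=1$, and so $u=v$. Lemma~\ref{lem:separation} now shows that the functions $1_Ux_j$ are admissible.

Let $\norm a_\B\leq1$, and extend $P_Ma$ to a function $\Psi$ on $\R^3$ with $\norm\Psi_{C^7}\leq CM^N$. Since $1_UP_Ma=1_U\Psi(1_Ux)$, inequality~\eqref{eq:calculus} gives $\wn{[A,1_UP_Ma]}\leq CM^Ne(A)$, with $e$ controlled. Put $\Theta a=A(1_Ua)-(A1)1_Ua$. Then $\Theta P_Ma=[A,1_UP_Ma]1$, so~\eqref{eq:jackson} gives
\[
\norm{P_{M+1}\Theta a}\leq CM^{N}e(A)+CM^{-1/2}.
\]
By tridiagonality, $\norm{(1-P_{M+1})\Theta a}\leq C\norm{(1-P_M)(1_Ua)}\leq CM^{-1/2}$. Optimizing in $M$ proves the theorem.
\end{proof}

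\subsection{The reconstruction formula}
Mollifying $f$ at scale $t$ gives a function $f^t$ with
\begin{equation}\label{eq:mollify}
\norm{f-f^t}\leq Ct^\beta,\qquad\norm{f^t}_{C^1}\leq Ct^{-5/2}.
\end{equation}

\begin{proposition}\label{prop:formula}
Let $\Omega$ be rigid, and let $f\in W^{\beta,2}$ vanish outside $\Omega$. Let $h\in H$, and let $h_0\in G$ agree with $h$ on $V_0\oplus V_1$. Suppose that $A_1,A_2,A_3\in\T$ are self-adjoint and satisfy $A_j1=x_j$. Then
\[
\Big|4\pi\int_0^1\ip{e^{-irk\cdot A}hf_r,1}\,r^2dr-\widehat{h_0f}(k)\Big|\leq C(1+|k|)^2\max_j\dft(h^\top A_jh)^\kappa .
\]
\end{proposition}

\begin{proof}
Let $\widetilde A_j=h^\top A_jh$ and $d=\max_j\dft(\widetilde A_j)$. The operator $\widetilde x_j=h_0^\top x_jh_0$ is multiplication by the linear function $\widetilde A_j1$. We have
\[
(e^{-ik\cdot\widetilde A}-e^{-ik\cdot\widetilde x})1_Ua=-i\int_0^1e^{-i(1-\tau)k\cdot\widetilde A}\;k\cdot(\widetilde A-\widetilde x)\,1_Ue^{-i\tau k\cdot\widetilde x}a\,d\tau .
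\]
By Theorem~\ref{thm:rigidity}, this has norm at most $C(1+|k|)^2d^\kappa\norm a_\B$. Moreover, $h^\top1=h_0^\top1$, and
\[
\ip{e^{-irk\cdot A}hf_r,1}=\ip{e^{-irk\cdot\widetilde A}f_r,h^\top1},\qquad
\ip{e^{-irk\cdot x}h_0f_r,1}=\ip{e^{-irk\cdot\widetilde x}f_r,h_0^\top1}.
\]
Since $f_r=1_Uf_r$, we may replace $f_r$ by $1_Uf^t_r$ at a total cost $O(t^\beta)$. The quantity to be estimated is thus at most $Ct^\beta+C(1+|k|)^2t^{-5/2}d^\kappa$. Optimize in $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}
For $r\geq\eta$, let $D_r=\{u:B(ru,2\eta)\subset\Omega\}$. By (S1),
\begin{equation}\label{eq:deep}
4\pi\int_\eta^1|D_r|\,r^2dr\geq\vol\Omega-C\eta .
\end{equation}
The next lemma does not need rigidity.

\begin{lemma}\label{lem:sparse}
Let $f$ be textured, let $h\in H$, and let $\eta$ be small. If $\norm{hf-g}\leq\eta^{(s+1)m+1}$, then
\[
\dft(h^\top x_jh)\leq C\big(\eta+(\vol_\eta(g)-\vol\Omega)_+\big)^c .
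\]
\end{lemma}

\begin{proof}
Fix $r\in[\eta,1]$, and let $O_r=\{u:\dist(ru,\supp g)<\eta\}$. Choose $\zeta:S^2\to[0,1]$ with $\norm\zeta_{C^s}\leq C\eta^{-s}$, such that $\zeta=1$ outside $O_r$, and $\zeta(u)=0$ whenever $r'u\in\supp g$ for some $r'\in[r,r+\eta/4]$. Put $B_r=h^\top(1-\zeta)h$. This operator commutes with $h^\top x_jh$, and we show that it is close to $\chi_r$.

Let $a$ be real with $\norm{\Lambda^sa}\leq1$, and let $\psi=(1-B_r)a$. Since $h$ commutes with $\Lambda$, we have $\norm{\Lambda^s\psi}\leq C\eta^{-s}$. For $r'\in[r,r+\eta/4]$ we have $\ip{f_{r'},\psi}=\ip{hf_{r'}-g_{r'},\zeta\,ha}$. So~\eqref{eq:texture}, at scale $\eta^{s+1}$, gives $|\psi|\leq C\eta$ on $D_r$. Writing $D$ for the indicator of $D_r$, we get
\begin{equation}\label{eq:inclusion}
\norm{D(1-B_r)\Lambda^{-s}}\leq C\eta .
\end{equation}

A trace computation turns this approximate inclusion into an approximate equality. By the addition theorem, $\tr(\Pi_\ell\varphi)=(2\ell+1)\int\varphi$ for every function $\varphi$, and conjugating $\varphi$ by $h$ does not change this trace. Also,
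\[
(B_r-D)^2=B_r^2-D+D(1-B_r)+(1-B_r)D .
\]
Together with~\eqref{eq:inclusion}, this yields
\[
\norm{(B_r-D)\Pi_\ell}_{\rm HS}^2\leq(2\ell+1)\big(|O_r|-|D_r|+C\eta(\ell+\tfrac12)^s\big).
\]
Multiply by $(\ell+\frac12)^{-2s}$ and sum over $\ell$. The sums converge because $s\geq3$. In addition, $\norm{(\chi_r-D)\Lambda^{-s}}^2\leq C\int(\chi_r-D)$, since $\Lambda^{-s}$ maps $L^2$ to $L^\infty$. Integrating in $r$ and using~\eqref{eq:deep}, we obtain
\[
\int_\eta^1\norm{(B_r-\chi_r)\Lambda^{-s}}^2r^2dr\leq C\big(\eta+(\vol_\eta(g)-\vol\Omega)_+\big).
\]
Finally, by~\eqref{eq:jackson},
\[
\wn{[h^\top x_jh,\chi_r]}\leq2\sup_{\norm a_\B\leq1}\norm{(B_r-\chi_r)a}\leq CM^s\norm{(B_r-\chi_r)\Lambda^{-s}}+CM^{-1/2}.
\]
Integrate and optimize in $M$. The radii below $\eta$ contribute $O(\eta^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Take $N=(s+1)m+1$, and put $d=\eta+(\vol_\eta(g)-\vol\Omega)_+$. By~\eqref{eq:derksen}, there is $h\in H$ with $\norm{hf-g}\leq\eta^N$. In particular $d_G(f,g)\leq2\norm f+1$, so we may assume that $d$ is small. Lemma~\ref{lem:sparse} and Proposition~\ref{prop:formula}, with $A_j=x_j$, give
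\[
|\widehat{hf}(k)-\widehat{h_0f}(k)|\leq C(1+|k|)^2d^\kappa .
\]
Since $\norm{hf}=\norm{h_0f}$, splitting the frequencies at $|k|=K$ gives
\[
\norm{hf-h_0f}^2=2\ip{h_0f-hf,h_0f}\leq CK^{7/2}d^\kappa+CK^{-\beta}.
\]
Optimizing in $K$ proves the first assertion. For the second, take $\eta=d_\Gamma(f,g)^{1/N}$, or let $\eta\to0$ if this number is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}
The operator $\Gamma_\ell(f)^{1/2}$ has rank at most $2\ell+1$, so the truncation in the first step at most doubles the error. By~\eqref{eq:derksen}, there is $h\in H$ with $\norm{h^\top F-f}\leq2\eta^{q+1}$. For $r\in I_i$, put $\widetilde B_r=h^\top B_ih$. We first show that
\begin{equation}\label{eq:filter}
\int_0^1\norm{(\widetilde B_r-\chi_r)\Lambda^{-s}}^2r^2dr\leq C\eta .
\end{equation}
The interval $I_0$ contributes $O(\eta^3)$, so let $i\geq1$. Put $D=D_{i\eta}$ and $O=\{u:\dist(i\eta u,\Omega)<2\eta\}$. Then $1_D\leq\chi_r\leq1_O$ for $r\in I_i$. Let $a$ be real with $\norm{\Lambda^sa}\leq1$, so that $\norm a_\infty\leq C$. The function $\psi=(1-\widetilde B_r)a$ minimizes
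\[
J(\psi)=\norm{\psi-a}^2+\eta^{2s+2}\norm{\Lambda^s\psi}^2+\eta^{-2q}\norm{\widetilde T\psi}^2,
\]
where $\widetilde T$ is $T_{I_i}$ with $h^\top F$ in place of $f$. Note that $\norm{\widetilde T-T_{I_i}}\leq2\eta^{q+1}$.

Choose $\zeta:S^2\to[0,1]$ with $\norm\zeta_{C^s}\leq C\eta^{-s}$, such that $\zeta=1$ outside $O$ and $\zeta\chi_r=0$ for all $r\in I_i$. Then $T_{I_i}(\zeta a)=0$, and so
\begin{equation}\label{eq:energy}
J(\psi)\leq J(\zeta a)\leq\norm{1_Oa}^2+C\eta^2 .
\end{equation}
In particular, $\norm{\Lambda^s\psi}\leq C\eta^{-s-1}$ and $\norm{T_{I_i}\psi}\leq C\eta^q$. By~\eqref{eq:texture} at scale $\eta^{s+2}$, we have $|\psi|\leq C\eta$ on $D$. Hence $\norm{1_D(\psi-a)}^2\geq\norm{1_Da}^2-C\eta$. Subtracting this from~\eqref{eq:energy} gives $\norm{(1-1_D)(\psi-a)}^2\leq C(|O\setminus D|+\eta)$. It follows that
\[
\norm{(\widetilde B_r-\chi_r)a}^2=\norm{(1-\chi_r)a-\psi}^2\leq C(|O\setminus D|+\eta).
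\]
If $u\in O\setminus D$ and $r\in I_i$, then $ru$ lies within $3\eta$ of $\partial\Omega$. So~\eqref{eq:filter} follows from (S1).

By~\eqref{eq:filter} and the choice of $M$, every $A\in\T$ satisfies
\begin{equation}\label{eq:objective}
\int_0^1\norm{P_M[A,\widetilde B_r-\chi_r]P_M}\,r^2dr\leq CM^s\eta^{1/2}\leq C\eta^{1/4}.
\end{equation}
Let $h_0$ and $\widetilde x_j$ be as in Proposition~\ref{prop:formula} and its proof. The operator $hP_{M+1}\widetilde x_jP_{M+1}h^\top$ is feasible in the third step. By tridiagonality,
\[
P_M[P_{M+1}\widetilde x_jP_{M+1},\chi_r]P_M=P_M[\widetilde x_j,\chi_r]P_M=0 .
\]
So by~\eqref{eq:objective}, its objective value is $O(\eta^{1/4})$, and the same then holds for $A_j$. A second use of~\eqref{eq:objective}, followed by~\eqref{eq:jackson}, gives
\[
\dft(h^\top A_jh)\leq C\eta^{1/4}+CM^{-1/2}.
\]
Proposition~\ref{prop:formula} now yields $|\Phi(k)-\widehat{h_0f}(k)|\leq C(1+|k|)^2\eta^\kappa$. By Parseval's identity on $[-\pi,\pi]^3$,
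\[
\norm{f^\sharp-h_0f}\leq CK^{7/2}\eta^\kappa+CK^{-\beta}.
\]
For large $p$ this is $O(\varepsilon^2)$.

All matrices in the algorithm have size $O(R+L^2+M^2)$. The semidefinite programs have bounded feasible sets, and $x_j\otimes1+1\otimes x_j$ is a feasible point of norm $1/\sqrt3$. So they can be solved to accuracy $\eta$ in polynomial time~\cite{nn}. The integrals in the last step are explicit once $k\cdot A$ is diagonalized. Finally, let $f^{L,R}$ be the orthogonal projection of $f$ onto the signals of degree at most $L$ that are radially constant on each shell. By~\eqref{eq:mollify} and~\eqref{eq:jackson},
\begin{equation}\label{eq:discretize}
\norm{f-f^{L,R}}\leq Ct^\beta+Ct^{-5/2}(L^{-1/2}+R^{-1}).
\end{equation}
By~\eqref{eq:derksen}, the Gram matrices of $f^{L,R}$ have the required accuracy for some $L,R$ polynomial in $1/\varepsilon$. \qed

\subsection{Proofs of the genericity statements}

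\begin{proof}[Proof of Proposition~\ref{prop:shape}]
A symmetry $Q\in\O(3)$ of $\Omega$ fixes its centroid and commutes with its covariance matrix. For almost every affine image, the covariance has simple spectrum and the centroid is orthogonal to none of its eigenvectors. This gives (R1).

Up to a set of dimension at most one, $\partial\Omega_0$ is a finite union of connected analytic surfaces, which we call patches. A patch lies on at most one ellipsoid. So after almost every linear map no patch is spherical, and (R2) holds for all translations. Each non-planar patch then has a non-umbilic point. After almost every translation, the tangential part $z^\top$ of the position vector at that point is neither zero nor a principal direction. By analyticity, the same is then true on a dense open subset of the patch.

Suppose that (R3) fails along $c$, and let $\Sigma$ be the interior of the closure of the common section. It is non-empty and bounded. Write $c''=-c+k\,n$. Then
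\[
\partial_\theta(a\,c+b\,n)=(a-bk)\,c',
\]
which is orthogonal to the plane of the section. Fix $\theta_0$, and let $\mathfrak l$ be the line $a=bk(\theta_0)$. As $\theta$ varies near $\theta_0$, a short analytic arc of $\partial\Sigma$ away from $\mathfrak l$ sweeps out an analytic piece of $\partial\Omega$ that meets all these planes orthogonally. By Joachimsthal's theorem, the curves of intersection are lines of curvature. Both the position vector and the surface normal lie in the plane, so $z^\top$ is tangent to these curves. By the previous paragraph, the piece is planar.

Its normal is orthogonal to $c'(\theta)$ for all $\theta$ near $\theta_0$, hence also to $c''(\theta_0)$, and so it is parallel to $\mathfrak l$. Thus, up to finitely many points, $\partial\Sigma$ consists of segments that are contained in $\mathfrak l$ or orthogonal to it. A generic ray that starts in $\Sigma$ and moves orthogonally away from $\mathfrak l$ never meets $\partial\Sigma$. This contradicts boundedness.

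For a polyhedron, (R2) is clear and all patches are planar, so the same argument gives (R3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:texture}]
Let $m_0=\lceil3\alpha+11\rceil$ and $s=2m_0$. The norm of $f$ is bounded by a deterministic constant. For a small dyadic $\eta$, consider the triples $(r,u,\psi)$ with
\[
r\geq\eta,\qquad B(ru,2\eta)\subset\Omega,\qquad\norm{\Lambda^s\psi}\leq1,\qquad|\psi(u)|\geq\eta .
\]
Fix such a triple, and put $t=\eta^3$ and $J=\lfloor\eta/(5t)\rfloor-1$. For $1\leq i\leq J$, let $W_i$ be a dyadic cube of side $t$ containing $(r+5it)u$. It lies in $\Omega$ and in the shell $Y_i=\{z:||z|-r-5it|\leq2t\}$. These shells are disjoint. Put
\[
Z_i=\int_{Y_i}f(z)\,\psi(z/|z|)\,dz,\qquad\text{so that}\qquad|Z_i|\leq C\norm{T_{[r+t,r+\eta-t]}\psi}.
\]
The function $\psi$ is $C$-Lipschitz, and the directions of the points of $W_i$ are within $C\eta^2$ of $u$. So $\psi$ has constant sign and modulus at least $\eta/2$ in these directions. Condition on all coefficients other than $\xi_{W_1},\dots,\xi_{W_J}$. Then $Z_i$ is an affine function of $\xi_{W_i}$ alone, with slope of modulus at least $ct^{\alpha+3}\eta\geq c\eta^{m_0-1}$. Hence, for any fixed $C_1$,
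\begin{equation}\label{eq:smallball}
\mathbb P\big(\norm{T_{[r+t,r+\eta-t]}\psi}\leq C_1\eta^{m_0}\big)\leq(C\eta)^J\leq\exp(-c\eta^{-2}).
\end{equation}

Every $\psi$ with $\norm{\Lambda^s\psi}\leq1$ is within $\eta^{m_0}/4$ in $L^2$ of the harmonics of degree at most $C\eta^{-1/2}$, a space of dimension $O(1/\eta)$. So the set of triples contains an $\eta^{m_0}$-net of size $\exp(C\eta^{-1}\log(1/\eta))$, with $\psi$ measured in $L^2$. If some triple has $\norm{T_{[r,r+\eta]}\psi}\leq\eta^{m_0}$, then the event in~\eqref{eq:smallball} occurs at a point of the net. By the union bound and the Borel--Cantelli lemma, almost surely this happens for only finitely many dyadic $\eta$.

For a general small $\eta$, use the dyadic number in $(\eta/2,\eta]$. If $\norm{\Lambda^s\psi}=1$, we find that either $|\psi(u)|<\eta$ or $\norm{T_{[r,r+\eta]}\psi}\geq(\eta/2)^{m_0}$. Since $|\psi(u)|\leq C$, inequality~\eqref{eq:texture} holds with $m=m_0+1$.
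\end{proof}

\subsection{Verification of the examples}\label{sec:examples}

\begin{proof}[Example~\ref{ex:log}]
Suppose that $g=hf\in\M(\vol\Omega,a)$. Letting $\eta\to0$ in Lemma~\ref{lem:sparse} gives $\dft(h^\top x_jh)=0$. The two parts of $\Omega$ occupy disjoint ranges of radii. So the defect with respect to $\Omega'$ also vanishes, and $f'=1_{\Omega'}f$ is a regular molecule. Proposition~\ref{prop:formula} gives $hf'=h_0f'$, and full rank gives $h=h_0\in G$.

Now let $Y_\ell$ be $\operatorname{Re}(x_1+ix_2)^\ell$, normalized in $L^2$, and let $h_\ell\in H$ be the reflection that reverses $Y_\ell$. Put $g_\ell=h_\ell(f-f')+f'\in L^2(\Omega)$. On the shadow of $\Omega'$ we have $|Y_\ell|\leq C2^{-\ell}$. Hence $d_H(f,g_\ell)\leq\norm{h_\ell f'-f'}\leq C2^{-\ell}$. Apply~\eqref{eq:texture} with $r=\frac18$, with $\eta=\frac12(\ell+\frac12)^{-s}$, and at a point where $|Y_\ell|\geq1$. This gives $\norm{g_\ell-f}=2\norm{T_{[0,1/4]}Y_\ell}\geq\ell^{-N}$.

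Suppose that $\norm{g_\ell-h_0f}=d$ is small, with $h_0\in G$. For $\ell\geq2$, the signals $g_\ell$ and $f$ agree in degrees $0$ and $1$. By full rank, $h_0$ is then a rotation by an angle $O(d)$. Since $g_\ell-f$ has degree $\ell$, we get $\norm{g_\ell-f}\leq d+\norm{\Pi_\ell(h_0f-f)}\leq C\ell d$. So $d\geq c\ell^{-N-1}$.
\end{proof}

\begin{proof}[Example~\ref{ex:lip}]
Let $S=(x_1\partial_2-x_2\partial_1)(\Delta+2)$, acting on each shell. It is a skew-adjoint differential operator that commutes with $\Lambda$, vanishes on $V_0\oplus V_1$, and does not vanish on $V_2$. Put $g_t=f+tSf\in L^2(\Omega)$. Since $e^{tS}\in H$, we have $d_H(f,g_t)=o(t)$. Suppose that $\norm{g_t-h_tf}=o(t)$ along a sequence, with $h_t\in G$. By full rank, $h_t=1+tS+o(t)$ on $V_0\oplus V_1\oplus V_2$. Degrees $0$ and $1$ force $h_t$ to be a rotation by an angle $o(t)$, and degree $2$ then gives a contradiction.
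\end{proof}

\section{Cryo-EM and sample complexity}\label{sec:cryo}

\subsection{Mathematical model}
We observe $n$ independent images
\begin{equation}\label{eq:cryo}
y_i=\mathcal P(f\circ Q_i)+\sigma\,\mathsf w_i .
\end{equation}
Here $\mathcal P$ integrates along the third axis, the $Q_i$ are unknown uniformly distributed rotations, the $\mathsf w_i$ are independent Gaussian white noises on the unit disc, and $\sigma\geq1$ is known. The particles are assumed to be centered, and we omit the transfer function of the microscope. The Fourier slice theorem and Schur orthogonality give Kam's formula~\cite{kam}: for $\omega,\omega'\in\R^2$ at angle $\theta$,
\begin{equation}\label{eq:kam}
\mathbb E\,\widehat y(\omega)\overline{\widehat y(\omega')}-\sigma^2\int_{|z|\leq1}e^{-i(\omega-\omega')\cdot z}dz=\sum_\ell\ip{\Pi_\ell\widehat f_{|\omega|},\Pi_\ell\widehat f_{|\omega'|}}\,\mathcal L_\ell(\cos\theta),
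\end{equation}
where $\mathcal L_\ell$ is the Legendre polynomial.

\subsection{Implications of the recovery theorem}

\begin{corollary}[Cryo-EM]\label{cor:cryo}
Let $f$ be a regular molecule. There is an $N$ such that the following holds for all sufficiently small $\varepsilon$ and all $\sigma\geq1$. From $n\geq\sigma^4\varepsilon^{-N}$ images~\eqref{eq:cryo}, one can compute an estimate $f^\sharp$ that satisfies $d_G(f,f^\sharp)\leq\varepsilon$ with probability at least $0.99$. The estimate depends only on the empirical second moment, and takes at most $n\varepsilon^{-N}$ arithmetic operations on Fourier samples of the images.
\end{corollary}

\begin{proof}
Let $\delta$ be the accuracy required by Theorem~\ref{thm:algorithm}. By~\eqref{eq:discretize}, choose $L,R$ polynomial in $1/\varepsilon$ with $d_\Gamma(f,f^{L,R})\leq\delta/2$. For positive semidefinite matrices, the Powers--St{\o}rmer inequality~\cite{ps} states that $\norm{\Gamma^{1/2}-\widetilde\Gamma^{1/2}}_{\rm HS}^2$ is at most the trace norm of $\Gamma-\widetilde\Gamma$. It therefore suffices to estimate each entry of the Gram matrices of $f^{L,R}$ to within a suitable power of $\varepsilon$, and then to project onto the positive semidefinite cone.

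An entry has the form $\sum_j\ip{f,e_aY_j}\ip{f,e_bY_j}$, where $e_a,e_b$ are normalized shell indicators and $(Y_j)$ is an orthonormal basis of $V_\ell$. Removing the frequencies above $\Xi$ from $f$ changes it by $O(\Xi^{-\beta})$. The Fourier transform of $e_aY_j$ is $Y_j$ times a known radial function that does not depend on $j$. By Plancherel's theorem and the orthogonality of the $\mathcal L_\ell$, the modified entry is an integral of~\eqref{eq:kam} against a known kernel, over $|\omega|,|\omega'|\leq\Xi$ and $0\leq\theta\leq\pi$. Both factors are bounded and Lipschitz, with constants polynomial in $L$, $R$ and $\Xi$. So a Riemann sum of polynomial size, with polynomially bounded weights, attains the required precision.

At each node of this sum, the empirical version of the left side of~\eqref{eq:kam} is unbiased and has variance at most $C\sigma^4/n$. Chebyshev's inequality and a union bound complete the proof.
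\end{proof}

\begin{remark}[The power of $\sigma$ is optimal]
The argument is standard~\cite{aps,bnr}. Take two inequivalent regular molecules with the same spherical averages, obtained for instance by changing only $f_0$ in~\eqref{eq:model}. Their images have the same mean. After subtracting it, the noiseless images are bounded random vectors with mean zero. Let $p_1,p_2$ be the likelihood ratios of the two models with respect to pure noise. Jensen's inequality gives $p_j\geq e^{-C/\sigma^2}$. Under pure noise,
\[
\mathbb E\,p_ip_j=\mathbb E\exp(\ip{v_i,v_j'}/\sigma^2)=1+O(\sigma^{-4}),
\]
where $v_i,v_j'$ are independent centered noiseless images from models $i$ and $j$. The $\chi^2$-divergence between the two models is thus $O(\sigma^{-4})$, so $o(\sigma^4)$ images cannot distinguish them.
\end{remark}

\section{Outlook}\label{sec:outlook}

For a regular molecule, the surrounding solvent resolves Kam's ambiguity at polynomial cost. The results have limitations, which suggest the following questions.

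\begin{itemize}
\item \textbf{The exponents.} Our exponents come from (S2) and from repeated interpolation, and we have not made them explicit. The algorithm uses data at a resolution polynomially finer than that of its output, and we do not claim that it is practical in this form. It would be valuable to know whether the two resolutions can be comparable.

\item \textbf{Degenerate envelopes.} Example~\ref{ex:log} shows that uniqueness alone does not give a H\"older estimate, and that a concentric spherical boundary can be an obstruction. We do not know whether (R3) is needed. Molecules with a point-group symmetry are excluded by (R1), and would require a version of Theorem~\ref{thm:rigidity} for invariant functions.

\item \textbf{Crystallography.} Texture relies on each irreducible representation occurring many times. In X-ray crystallography each occurs once, so our method does not apply to the crystallographic question of~\cite{abde}.
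\end{itemize}

\end{document}
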